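# The Exponential Price of Few Trajectories per Environment in Offline Zero-Shot Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) from $n$ independently drawn environments with $K$ logged trajectories each, where the learned policy is tested on a fresh environment. For well-explored linear MDPs of dimension $d$ and horizon $H$, Wang et al. (2025) bounded the zero-shot generalization (ZSG) gap by a sum of terms of order $n^{-1/2}$ and $K^{-1/2}$. We show that the two sources of error multiply. Under the same assumptions, with a small fixed exploration constant and $d$ at least polylogarithmic in $H$, the minimax gap against $N$ policies is of order

$$H\cdot\min\Big\{1,\ e^{\Theta(dH/K)}\sqrt{\log N/n}\Big\}.$$

The $K^{-1/2}$ term can therefore be removed once $K\gtrsim dH$. Below that point every algorithm needs $e^{\Omega(dH/K)}$ environments, although each environment is exactly linear and every feature direction is covered. Tabular features have no such barrier. The lower bound hides a sign in a network of transitions that an agent crosses reliably but along which the logged information does not percolate.

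## 1 Introduction

Offline data often come from many environments, such as users, patients or game levels, with a modest number of trajectories from each. The learned policy must then act in a new environment without further training. Whoever collects the data must decide how to divide the effort between more environments and more trajectories in each.

Wang et al. (2025) gave guarantees for this problem. Their pessimistic empirical risk minimization (PERM) evaluates a policy conservatively in each training environment and averages the results. In well-explored linear MDPs, its gap is at most a supervised learning (SL) error of order $n^{-1/2}$ plus an RL error of order $d^{3/2}H^2K^{-1/2}$. Accuracy $\varepsilon$ then calls for about $d^3H^4/\varepsilon^2$ trajectories in every environment, which is enough to solve each one separately. Since only an average over environments is needed, one may hope that far fewer will do. This leads to our question:

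> *How few trajectories per environment still allow zero-shot generalization?*

We answer it with matching bounds. Write $R=dH/(c_{\min}K)$, where $c_{\min}$ is the exploration constant.

- **Lower bound.** Every algorithm has gap $\Omega(H\min\{1,e^{\Omega(R)}\sqrt{\log N/n}\})$ when $d\ge\mathrm{polylog}(R)$. This holds even with two candidate policies and a known behavior policy that ignores both state and context. In constant dimension the exponent loses at most a factor $\log^2R$.
- **Upper bound.** Least-squares evaluation without pessimism, combined with a median of means, has gap $O(He^{R}\sqrt{\log N/n})$. It needs only the logarithmic burn-in that Wang et al. already assume.
- **Thresholds.** In any sufficiently large fixed dimension, polynomially many environments suffice if and only if $K=\Omega(H/\log H)$. With tabular features, $K=O(\log H)$ is enough. For a total budget of $T$ trajectories, $K\asymp dH/c_{\min}$ is an optimal allocation, and it improves the rate from $T^{-1/4}$ to $T^{-1/2}$.

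**Table 1.** ZSG gaps under well-explored logging, up to constants. The PERM row also omits logarithms, and restores a factor $H$ in its first term because returns lie in $[0,H]$.

| Result | Features | ZSG gap |
|---|---|---|
| PERM (Wang et al., 2025) | linear | $\lesssim H\sqrt{\log N/n}+d^{3/2}H^2\sqrt{\log N/(c_{\min}K)}$ |
| Theorem 5.1 | linear | $\lesssim He^{R}\sqrt{\log N/n}$ |
| Theorem 5.1 | one-hot | $\lesssim H\sqrt{\log N/n}$ |
| Theorem 4.1(i) | linear, $d\ge\mathrm{polylog}(R)$ | $\gtrsim H\min\{1,e^{\Omega(R)}\sqrt{\log N/n}\}$ |
| Theorem 4.1(ii) | linear, constant $d$ | $\gtrsim H\min\{1,e^{\Omega(R/\log^2(e+R))}\sqrt{\log N/n}\}$ |

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $e_k$ for a standard basis vector, $\delta_x$ for a point mass and $A^\dagger$ for a pseudoinverse. Logarithms are natural unless a base is shown. Asymptotic notation hides absolute constants unless stated otherwise.

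Section 2 discusses related works and Section 3 fixes the setting. Sections 4 and 5 give the lower and upper bounds, Section 6 combines them, and Section 7 concludes. All proofs are in the appendix.

## 2 Related works

**Generalization across environments.** Ye et al. (2023) studied average performance over a distribution of MDPs with online access. Wang et al. (2025) treated the offline problem. We use their model, and theirs is the best previous bound we know for it. Shi et al. (2023) obtained polynomial bounds for tabular data sources that are perturbed independently at each stage. In that model the mean value equals the value of the mean MDP, whereas our difficulty comes from dependence between stages. Recent work on exogenous contextual MDPs (Pla et al., 2026) and on the structure of pessimism (Weltevrede et al., 2026) addresses different questions.

**Exponential lower bounds in RL.** Wang, Foster and Kakade (2021), Amortila et al. (2020) and Zanette (2021) proved hardness of offline RL when value functions are merely linearly realizable. In a single linear MDP, feature coverage removes this hardness (Duan et al., 2020; Jin et al., 2021). We show that exponential hardness returns for a population of linear MDPs. Lower bounds for latent MDPs (Kwon et al., 2021) give the learner one trajectory per draw of the context. Recent bounds for POMDPs (Jajoo, 2026; Luo et al., 2026) rely on history-dependent logging. Here the trajectories are grouped by environment, each environment is well explored, and the logger is memoryless. Noisy population recovery (De et al., 2017; Polyanskiy et al., 2017) is a related problem in which a population average is superpolynomially hard to estimate.

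**Techniques.** Splitting a secret sign into a product of random signs is classical. We bound what the data reveal with the information-percolation inequality of Abbe and Boix-Adserà (2020); see also Polyanskiy and Wu (2020). We reprove the case we need and finish with Assouad's method (Tsybakov, 2009). Logging only mixtures of the target features also appears in an example of Duan et al. (2020). The new ingredients are the embedding of a percolation network in a well-explored linear MDP and a network that attains the optimal exponent.

Our estimator is standard least-squares evaluation in its reweighting form (Duan et al., 2020; Li and Jiang, 2026). Its unbiasedness under full-rank designs is noted by Wang, Foster and Kakade (2021). We analyze it through a fictitious estimator, as Yin and Wang (2020) did for tabular MDPs, and aggregate by a median of means (Lugosi and Mendelson, 2019). What we add is a variance bound that is sharp in the exponent when $K$ is too small to evaluate a single environment.

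## 3 Preliminaries

**Contextual linear MDP.** A context $c\sim C$ specifies an episodic MDP $\mathcal M_c$. All these MDPs share finite spaces $\mathcal S$ and $\mathcal A$, a horizon $H\ge2$ and an initial state $x_1$. Rewards lie in $[0,1]$. For a Markov policy $\pi$, let $V^\pi_{c,h}$ and $Q^\pi_{c,h}$ be its value functions, and let $J(\pi)=\mathbb E_{c\sim C}V^\pi_{c,1}(x_1)$.

**Assumption 3.1 (Linear MDPs).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that, for all $c$ and $h$,

$$P_{c,h}(x'\mid x,a)=\langle\phi(x,a),\mu_{c,h}(x')\rangle,\qquad \mathbb E[r_{c,h}\mid x,a]=\langle\phi(x,a),\theta_{c,h}\rangle,$$

where $\sum_{x'}\|\mu_{c,h}(x')\|\le\sqrt d$ and $\|\theta_{c,h}\|\le\sqrt d$.

**Offline data.** Contexts $c_1,\dots,c_n$ are drawn independently from $C$. Dataset $\mathcal D_i$ consists of $K$ independent trajectories of a behavior policy $\bar\pi_{c_i}$ in $\mathcal M_{c_i}$. The learner receives $\mathcal D_1,\dots,\mathcal D_n$ as separate datasets.

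**Assumption 3.2 (Well-explored logging).** For all $c$ and $h$,

$$\mathbb E_{\bar\pi_c,\mathcal M_c}\big[\phi(x_h,a_h)\phi(x_h,a_h)^\top\big]\succeq\lambda I,\qquad\lambda:=c_{\min}/d>0 .$$

Both assumptions, including the normalizations, are those of Wang et al. (2025, Section 6). Our bounds depend on the ratio

$$R:=\frac{H}{\lambda K}=\frac{dH}{c_{\min}K}.$$

**Minimax ZSG gap.** For a class $\Pi$ of Markov policies, let $\mathrm{SubOpt}(\pi)=\max_{\pi'\in\Pi}J(\pi')-J(\pi)$. Given $d,H,c_{\min}$ and an integer $N\ge2$, define

$$\mathfrak G(n,K)=\sup_{\mathcal S,\mathcal A,\phi,\ |\Pi|\le N}\ \inf_{\hat\pi}\ \sup_{C,\bar\pi}\ \mathbb E\,\mathrm{SubOpt}(\hat\pi).$$

The inner supremum is over instances satisfying both assumptions. The learner may randomize and may output a Markov policy outside $\Pi$.

## 4 Offline RL with few trajectories per environment

**Theorem 4.1.** There are absolute constants $\alpha\in(0,1/2]$ and $d_0$ such that the following hold whenever $c_{\min}\le1/72$ and $K\ge d/c_{\min}$.

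(i) If $d\ge d_0\log^{12}(e+R)$, then

$$\mathfrak G(n,K)\ge\alpha H\min\Big\{1,\ e^{\alpha R}\sqrt{\log N/n}\Big\}.$$

(ii) If $d\ge d_0$, then for every $t\ge1$,

$$\mathfrak G(n,K)\ge\alpha H\exp(-Re^{-t})\min\Big\{1,\ e^{\alpha R/t^2}\sqrt{\log N/n}\Big\}.$$

The hard instances have $d+2$ actions and deterministic rewards. Their behavior policy is known and depends on neither the state nor the context.

*Proof.* See Appendix A.5. ∎

Taking $t=\log(e+R)$ in (ii) gives the last row of Table 1. We now describe the two parts of the construction.

### 4.1 From relays to linear MDPs

**Definition 4.2 (Relay).** A *relay* of length $L\ge0$ and width $w$ has vertex sets $\mathcal V_1,\dots,\mathcal V_{L+1}$ of size at most $w$. These sets may overlap, and $\mathcal V_1=\{v_{\rm in}\}$, $\mathcal V_{L+1}=\{v_{\rm out}\}$. At step $j\in[L]$, each $v\in\mathcal V_j$ has at most one *offer* $(v',\rho)$, where $v'\in\mathcal V_{j+1}\setminus\{v\}$ and $\rho\in(0,1]$.

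A walker starts at $v_{\rm in}$. If its vertex $v$ has an offer $(v',\rho)$ at step $j$, it jumps to $v'$ with probability $\rho$. A walker that does not jump stays at $v$ if $v\in\mathcal V_{j+1}$ and is lost otherwise. The *reliability* $p$ is the probability of ending at $v_{\rm out}$.

For an unordered pair $e$ of vertices, let $W(e)$ be the sum of $\rho^2$ over all offers between them. The *leakage* at level $\gamma$ is

$$q(\gamma)=\sum_{\text{paths}}\ \prod_{e\in\text{path}}\gamma W(e),$$

where the sum is over undirected self-avoiding paths from $v_{\rm in}$ to $v_{\rm out}$. The relay of length zero has $p=q=1$.

Each environment will assign a hidden sign to every vertex. The agent carries a sign, which is multiplied by the signs of both endpoints whenever it jumps. It is rewarded if its final sign matches that of $v_{\rm out}$. The right initial choice is therefore the sign of $v_{\rm in}$. The logger sees each transition only mixed with known noise, and must in effect connect $v_{\rm out}$ back to $v_{\rm in}$ within one environment.

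**Proposition 4.3.** Let $c_{\min}\le1/72$. Suppose a relay has length $L\le H/4$, width $w$ with $d\ge162w^2$, reliability $p>0$ and leakage $q=q(72\lambda K)$. Then, with $M=\lfloor\log_2N\rfloor$,

$$\mathfrak G(n,K)\ge\frac{Hp}{8}\min\Big\{1,\ p\sqrt{\frac{M}{8nq}}\Big\}.$$

*Proof.* See Appendices A.1–A.3. ∎

### 4.2 Reliable relays with small leakage

The walker's progress is governed by $\sum\rho$, while leakage is governed by $\sum\rho^2$. A jump spread thinly over many steps is thus likely to happen and hard to observe.

**Proposition 4.4.** Let $\gamma\ge1$.

(a) For every $t\ge1$ there is a relay of width $2$ and length at most $61\gamma t^2$ with $p=1-e^{-t}$ and $q(\gamma)\le e^{-4}$.

(b) For every integer $t\ge1$, with $D=t^3$, there is a relay of width at most $99D^2$ and length at most $3300\gamma D$ with $p\ge1-2De^{-t}$ and $q(\gamma)\le e^{-D}$.

*Proof.* See Appendix A.4. ∎

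We put many copies of these relays in series. To keep the reliability constant we take $t\approx\log R$, so (a) loses a factor $\log^2R$ in the exponent. Part (b) avoids the loss by letting the walker leave a vertex at a random time, to a vertex with a fresh sign for each departure time. After $a$ units of waiting, the departure rate is about $a^{-2/3}$. These rates have a divergent sum, so the walker leaves. Their squares have a convergent sum, so little information escapes.

**Remark 4.5 (Dependence on the policy class).** Wang et al. also state a guarantee for their second algorithm, PPPO. It competes with all Markov policies and has SL error $\sqrt{H^2\log|\mathcal A|/n}$, with no dependence on $|\mathcal S|$. They ask whether it can be unified with the PERM guarantee. Appendix A.6 shows that no algorithm satisfies the PPPO guarantee as stated. The proof in their March 2025 version telescopes KL terms that are averaged under a different state distribution in each environment.

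## 5 A matching upper bound without pessimism

A pessimistic penalty has the same sign in every environment, so averaging does not reduce it. We use an evaluator whose error is centered, even though it may be much larger than $H$. Write $\phi^\pi_h(x)=\sum_a\pi_h(a\mid x)\phi(x,a)$.

**Algorithm 1 (Least-squares evaluation in one environment).** The input is a policy $\pi$ and trajectories $\{(x_h^\tau,a_h^\tau,r_h^\tau)_{h=1}^H\}_{\tau=1}^K$.

1. Set $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$, $\Lambda_h=\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top$ and $\nu_1=\phi_1^\pi(x_1)$.
2. For $h=1,\dots,H$, set $\omega_h^\tau=\nu_h^\top\Lambda_h^\dagger\phi_h^\tau$. If $h<H$, set $\nu_{h+1}=\sum_\tau\omega_h^\tau\phi^\pi_{h+1}(x_{h+1}^\tau)$.
3. Return $\hat V^\pi=\sum_{h,\tau}\omega_h^\tau r_h^\tau$, without clipping.

**Algorithm 2 (Median-of-means policy selection).**

1. Let $k=\lceil\log_2N\rceil+1$. If $n<k$, return any policy in $\Pi$. Otherwise form $k$ disjoint groups of $\lfloor n/k\rfloor$ environments.
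2. For each $\pi\in\Pi$, average $\hat V^\pi$ within each group. Let $\hat J(\pi)$ be a median of these averages.
3. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\hat J(\pi)$.

**Theorem 5.1.** Suppose Assumptions 3.1 and 3.2 hold, $|\Pi|\le N$ and

$$K\ge16\,(d/c_{\min})\log(dHn).\tag{1}$$

Then the output of Algorithm 2 satisfies

$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le21\,He^{R}\sqrt{\log_2N/n}.$$

If every $\phi(x,a)$ is a standard basis vector, the factor $e^R$ can be dropped.

*Proof.* See Appendix B. ∎

Condition (1) is implied by the burn-in $K\ge40(d/c_{\min})\log(4dnH/\delta)$ of Wang et al. Their RL error is below the trivial bound $H$ only when $R\lesssim1/(d^2H)$. In that range $e^R=O(1)$, so Theorem 5.1 removes the RL error entirely.

**Remark 5.2.** For an infinite class, run Algorithm 2 on a $(Hn)^{-1}$-cover in the distance $\max_{x,h}\|\pi_h(\cdot\mid x)-\pi'_h(\cdot\mid x)\|_1$. Coupling the actions shows that this adds at most $H/(2n)$ to the gap. Thus $N$ can be taken to be the covering number used by Wang et al.

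## 6 The trade-off between environments and trajectories

Throughout this section, $c_{\min}\le1/72$ and $K$ ranges over integers at least $d/c_{\min}$. In particular $R\le H$.

**Corollary 6.1.** Let $d\ge d_0\log^{12}(e+H)$.

(i) *Minimax gap.* Under (1), $\mathfrak G(n,K)\asymp H\min\{1,e^{\Theta(R)}\sqrt{\log N/n}\}$.

(ii) *Trajectories per environment.* Let $0<\varepsilon<\alpha$ and $n_0=\log N/\varepsilon^2$. If $n\ge10^6n_0$ and $\log(dHn)\le\sqrt H$, the least $K$ with $\mathfrak G(n,K)\le\varepsilon H$ is

$$\Theta\Big(\frac{dH}{c_{\min}\log(n/n_0)}\Big).$$

(iii) *Fixed budget.* Let $K_\star=\lceil16dH/c_{\min}\rceil$. If $T\ge K_\star$ and $\log(dHT)\le H$, then

$$\min_{nK\le T}\mathfrak G(n,K)\asymp\min\Big\{H,\ \sqrt{\frac{dH^3\log N}{c_{\min}T}}\Big\},$$

and $K=K_\star$ attains this order.

**Corollary 6.2 (Fixed dimension).** Fix $d\ge d_0$, $c_{\min}$, $N$ and $\varepsilon>0$. Let $H\to\infty$ with $K=K(H)$. Some $n=H^{O(1)}$ achieves $\mathfrak G(n,K)\le\varepsilon$ if and only if $K=\Omega(H/\log H)$. With one-hot features, $K=O(\log H)$ suffices. Constants here may depend on the fixed parameters.

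*Proof of both corollaries.* See Appendix C. ∎

Part (ii) gives the exchange rate between the two resources. Reducing $K$ by a constant factor raises the surplus $n/n_0$ to a constant power. By part (iii), an optimal number of trajectories per environment can be chosen without knowing the policy class or the target accuracy.

## 7 Conclusion and future work

In well-explored linear MDPs, a shortage of trajectories per environment multiplies the supervised learning error by $e^{\Theta(dH/(c_{\min}K))}$. The $K^{-1/2}$ term of the earlier guarantee is removable, but the need for nearly $dH$ trajectories per environment is not.

Three questions remain open. In constant dimension, for a gap proportional to $H$, our exponents differ by a factor $\log^2R$. Our upper bound uses the burn-in (1), so it reaches $n=e^{\Theta(R)}$ only when $\lambda K\gtrsim\sqrt H$. Finally, the hard instances never log the actions of the comparator policies, although the logged features span them. We do not know whether the barrier survives when every action is logged with constant probability.

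# Appendix

- Appendix A constructs the hard instances and proves the results of Section 4.
- Appendix B bounds the variance of Algorithm 1 and proves Theorem 5.1.
- Appendix C proves the corollaries of Section 6.

## A Results in Section 4

### A.1 The hard instances

Fix a relay as in Proposition 4.3 and let $\mathcal V=\bigcup_j\mathcal V_j$. Choose injections $\iota_j:\mathcal V_j\to[w]$ with $\iota_1(v_{\rm in})=\iota_{L+1}(v_{\rm out})=1$. Put $G=H-L-1$. Then $G\ge H/2$: this follows from $H\ge2$ if $L=0$, and from $H\ge4L\ge4$ otherwise.

**Contexts.** A context is a pair $(u,y)\in[M]\times\{\pm1\}^{\mathcal V}$. Write $y_{\rm in}$ and $y_{\rm out}$ for the signs of $v_{\rm in}$ and $v_{\rm out}$. Let $C_0$ be the uniform distribution on contexts. For $\sigma\in\{\pm1\}^M$ and a bias $\Delta\in(0,1]$, let $C_\sigma$ have density $1+\Delta\sigma_uy_{\rm in}$ with respect to $C_0$.

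**States and actions.** The states are $x_1$, a state $\bot$, states $z_1,\dots,z_M$, and all triples $(j,v,b)$ with $v\in\mathcal V_j$ and $b\in\{\pm1\}$. There are two *moves* $+$ and $-$, and $d$ *probes* numbered $0,\dots,d-1$.

**Features.** Let $\phi=(1,\psi)/\sqrt2$ with $\psi\in\mathbb R^{d-1}$. For each $(i,b)\in[w]\times\{\pm1\}$, reserve two coordinates $\mathrm{sig}(i,b)$ and $\mathrm{mask}(i,b)$ of $\psi$.

- At $(j,v,b)$, both moves have $\psi=e_{\mathrm{sig}(\iota_j(v),b)}$.
- At $z_u$, move $b$ has $\psi=e_{\mathrm{sig}(1,b)}$. At $x_1$ and $\bot$, both moves have $\psi=0$.
- In every state, probe $k$ has $\psi=\psi^k$. Here $\psi^0=0$, $\psi^k=\frac12(e_{\mathrm{sig}(i,b)}+e_{\mathrm{mask}(i,b)})$ if $k=\mathrm{sig}(i,b)$, and $\psi^k=e_k$ otherwise.

In all cases $\psi$ is nonnegative and its coordinates sum to at most one. Hence $\|\phi\|\le1$.

**Transitions.** In context $(u,y)$, define

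$$P_h(\cdot\mid x,a)=P_h^0+\sum_{k=1}^{d-1}\psi_k(x,a)\,(P_h^k-P_h^0).$$

This is a convex combination of the following distributions $P_h^k$. Any that are not specified equal $\delta_\bot$.

- At stage $1$, $P_1^k=\delta_{z_u}$ for all $k\ge0$.
- At stage $h=j+1$ with $j\in[L]$, take $v\in\mathcal V_j$, $b\in\{\pm1\}$ and $i=\iota_j(v)$. Let $x_{\rm stay}=(j+1,v,b)$ if $v\in\mathcal V_{j+1}$, and $x_{\rm stay}=\bot$ otherwise. If $v$ has no offer at step $j$, set $P_h^{\mathrm{sig}(i,b)}=\delta_{x_{\rm stay}}$. If it has the offer $(v',\rho)$, set

$$P_h^{\mathrm{sig}(i,b)}=(1-\rho)\delta_{x_{\rm stay}}+\rho\,\delta_{(j+1,v',\,by_vy_{v'})},\qquad P_h^{\mathrm{mask}(i,b)}=\tfrac12\delta_{(j+1,v',+)}+\tfrac12\delta_{(j+1,v',-)}.$$

- At stages $h\ge L+2$, set $P_h^{\mathrm{sig}(1,b)}=\delta_{(L+1,v_{\rm out},b)}$.

**Rewards.** Rewards are zero before stage $L+2$. At each of the last $G$ stages, the reward is

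$$\tfrac12+\tfrac12y_{\rm out}\big(\psi_{\mathrm{sig}(1,+)}(x,a)-\psi_{\mathrm{sig}(1,-)}(x,a)\big)\in[0,1].$$

**Policies.** Let $\kappa=36\lambda\le1/(2d)$. The behavior policy plays each probe $k\ge1$ with probability $\kappa$ and probe $0$ otherwise. Let $\pi_\sigma$ play move $\sigma_u$ at $z_u$ and move $+$ elsewhere. The class $\Pi=\{\pi_\sigma\}$ has size $2^M\le N$.

**Lemma A.1.** These instances satisfy Assumptions 3.1 and 3.2.

*Proof.* The transitions are linear with $\mu_h=\sqrt2\,(P_h^0,P_h^1-P_h^0,\dots,P_h^{d-1}-P_h^0)$. At most $4w$ of the differences are nonzero. Therefore

$$\sum_x\|\mu_h(x)\|\le\sqrt2(1+8w)\le9\sqrt2\,w\le\sqrt d .$$

The rewards are linear with $\|\theta_h\|^2\le3/2$.

For coverage, take $(f_0,f)\in\mathbb R\times\mathbb R^{d-1}$. We use two elementary inequalities:

$$(a+b)^2\ge\frac{b^2}3-\frac{a^2}2,\qquad b^2+\frac{(a+b)^2}4\ge\frac{a^2+b^2}6 .$$

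The second, applied to each pair of signal and mask coordinates, gives $\sum_{k\ge1}\langle f,\psi^k\rangle^2\ge\|f\|^2/6$. The first then gives

$$\begin{aligned}2\,\mathbb E\langle(f_0,f),\phi\rangle^2&=(1-(d-1)\kappa)f_0^2+\kappa\sum_{k\ge1}\big(f_0+\langle f,\psi^k\rangle\big)^2\\&\ge\big(1-\tfrac32(d-1)\kappa\big)f_0^2+\frac\kappa{18}\|f\|^2\ \ge\ \frac{f_0^2}4+2\lambda\|f\|^2 .\end{aligned}$$

Since $\lambda\le1/8$, the feature covariance is at least $\lambda I$. ∎

### A.2 What one environment reveals

**Lemma A.2.** Draw a context from $C_0$, let $\mathcal D$ be its $K$ logged trajectories, and put $g(\mathcal D)=\mathbb E_0[y_{\rm in}\mid\mathcal D]$. Then $\mathbb E_0[g^2\mid u]\le q$ for every $u$.

*Proof.* The claim is trivial if $v_{\rm in}=v_{\rm out}$, so assume otherwise. Fix $u$, which the data reveal. The logged action is independent of the state, and the law of the next state depends only on the action, stage and context. So the $KH$ samples $(a_h^\tau,x_{h+1}^\tau)$ are independent given $y$.

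*Step 1: the data consist of noisy products of signs.* A sample's law depends on $y$ only if its action is a probe $\mathrm{sig}(\iota_j(v),b)$ at a stage $j+1$ where $v$ has an offer $(v',\rho)$. Such a sample goes to $x_{\rm stay}$ with probability $(1-\rho)/2$, whatever $y$ is. Otherwise it goes to some $(j+1,v',b')$, and we call it a *hit*. Given a hit, the sign $O=bb'$ equals $y_vy_{v'}$ with probability $(\frac14+\frac\rho2)/\frac{1+\rho}2$. Thus

$$\mathbb E[O\mid y,\text{hit}]=\vartheta\,y_vy_{v'},\qquad\vartheta=\frac\rho{1+\rho}\le\min\{\rho,\tfrac12\}.$$

Let $Z$ record all actions and next states, but omit the sign $b'$ of every hit. Then $Z$ is independent of $y$, and the signs $O$ are independent given $(Z,y)$. The data are a function of $Z$, $y_{\rm out}$ and these signs. By Jensen's inequality, it suffices to bound the mean square of the posterior mean of $y_{\rm in}$ given this larger collection.

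*Step 2: replace noise by erasures.* This step is the comparison of Abbe and Boix-Adserà (2020). Replace the signs $O$, one at a time, by observations that reveal $X=y_vy_{v'}$ with probability $\vartheta^2$ and otherwise reveal nothing. We claim that the mean square never decreases.

Condition on $Z$, $y_{\rm out}$ and all other current observations. Let $\bar y$ and $\bar X$ be the conditional means of $y_{\rm in}$ and $X$, and let $s$ be their conditional covariance. If $|\bar X|=1$, neither observation is informative. Otherwise, note that a posterior mean given a binary variable is affine in that variable. Observing $O$ therefore gives mean square

$$\bar y^2+\frac{\mathrm{Cov}(y_{\rm in},O)^2}{\mathrm{Var}(O)}=\bar y^2+\frac{\vartheta^2s^2}{1-\vartheta^2\bar X^2}\le\bar y^2+\vartheta^2\frac{s^2}{1-\bar X^2}.$$

The right side is the mean square under the replacement, which proves the claim.

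*Step 3: count paths.* Call a pair $\{v,v'\}$ *open* if some replaced observation reveals $y_vy_{v'}$. Suppose no open path joins $v_{\rm in}$ to $v_{\rm out}$. Flipping all signs in the open component of $v_{\rm in}$ preserves the prior and all observations, so the posterior mean is zero. Hence $\mathbb E_0[g^2\mid u]$ is at most the probability of an open path.

Each offer corresponds to two probes, each played with probability $\kappa$ in each of $K$ trajectories. So the probabilities that individual samples open a pair $e$ sum to at most $2\kappa KW(e)=72\lambda KW(e)$. A sample opens at most one pair, and different samples do so independently. Take a union bound over assignments of distinct samples to the edges of a given self-avoiding path. It shows that the path is open with probability at most $\prod_e72\lambda KW(e)$. Summing over paths gives $q$. ∎

### A.3 Proof of Proposition 4.3

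Replacing $y$ by $-y$ leaves all transitions unchanged and turns each of the last $G$ rewards $r$ into $1-r$. Every value lies in $[0,G]$. So for every policy $\pi$ there are numbers $f_u(\pi)\in[-1,1]$ with

$$\mathbb E_0\big[V^\pi_{(u,y),1}(x_1)\mid u,y_{\rm in}\big]=\frac G2\big(1+y_{\rm in}f_u(\pi)\big).$$

Under $C_\sigma$, this gives

$$J(\pi)=\frac G2+\frac{G\Delta}{2M}\sum_u\sigma_uf_u(\pi).$$

Under $\pi_\sigma$, the vertex follows the relay's walker. At every visited state $(j,v,b)$, the product $by_v$ equals $\sigma_uy_{\rm in}$. With probability $p$ the agent reaches $v_{\rm out}$ and earns $(1+\sigma_uy_{\rm in})/2$ at each reward stage. Otherwise it earns $1/2$ at each. Therefore $f_u(\pi_\sigma)=p\sigma_u$, and

$$\mathrm{SubOpt}(\hat\pi)\ge\frac{G\Delta}{2M}\sum_u\big(p-\sigma_uf_u(\hat\pi)\big).\tag{2}$$

By Bayes' rule, the law of one dataset under $C_\sigma$ has density $1+\Delta\sigma_ug$ with respect to its law under $C_0$. Let $\sigma$ and $\sigma'$ differ only in coordinate $u_0$. For $|a|\le1$ we have $(\sqrt{1+a}-\sqrt{1-a})^2\le2a^2$. By Lemma A.2, the squared Hellinger distance between the two laws is

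$$\mathbb E_0\Big[\mathbf 1\{u=u_0\}\big(\sqrt{1+\Delta g}-\sqrt{1-\Delta g}\big)^2\Big]\le\frac{2\Delta^2q}M .$$

Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance. The laws of all $n$ datasets are thus within total variation $\Delta\sqrt{2nq/M}$.

Now draw $\sigma$ uniformly. Since $|f_u|\le1$, we get $\mathbb E[\sigma_uf_u(\hat\pi)]\le\Delta\sqrt{2nq/M}$ for every $u$. By (2),

$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\frac{G\Delta}2\Big(p-\Delta\sqrt{2nq/M}\Big).\tag{3}$$

Choose $\Delta=\min\{1,p\sqrt{M/(8nq)}\}$. The right side is at least $G\Delta p/4\ge H\Delta p/8$. Some $\sigma$ attains at least this average. ∎

### A.4 Proof of Proposition 4.4

**Part (a).** Take two vertices and length $\ell=\lceil60\gamma t^2\rceil$. Both vertices are present at times $2,\dots,\ell$. At every step, $v_{\rm in}$ offers $v_{\rm out}$ with $\rho=1-e^{-t/\ell}\le t/\ell$. Then $p=1-e^{-t}$ and $q(\gamma)=\gamma\ell\rho^2\le1/60\le e^{-4}$.

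**Part (b).** Let $\ell=\lceil32\gamma\rceil$ and call $\ell$ consecutive steps a *tick*. The relay has $99D$ ticks, followed by one step without offers. Its length is $L=99D\ell+1\le3300\gamma D$.

The vertices are $v_{\rm in}=(0,0)$, the pairs $(i,k)\in[D-1]\times[99D]$, and $v_{\rm out}$. We call $i$ the *level*, and read $(D,k)$ as $v_{\rm out}$ for every $k$. All vertices are present at times $2,\dots,L$, so the width is at most $99D^2$.

For integers $a\ge1$, let $\eta_a=a^{1/3}-(a-1)^{1/3}$. Then

$$\sum_{b\le a}\eta_b=a^{1/3},\qquad\sum_{a\ge1}\eta_a^2\le\sum_{a\ge1}a^{-4/3}\le4 .$$

At every step of tick $k'$, each vertex $(i,k)$ with $i<D$ and $k<k'$ offers $(i+1,k')$ with

$$\rho=1-\exp(-\eta_{k'-k}/\ell)\le\eta_{k'-k}/\ell .$$

*Leakage.* For any vertex other than $v_{\rm out}$, the sum of $\rho^2$ over its outgoing offers is at most $\sum_a\ell(\eta_a/\ell)^2\le4/\ell$. The same bound holds for its incoming offers. Hence $\sum_{e\ni v}\gamma W(e)\le1/4$ for $v\ne v_{\rm out}$.

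A self-avoiding path to $v_{\rm out}$ visits it only at the end. So such paths from $v_{\rm in}$ with $k$ edges have total weight at most $4^{-k}$. Each edge changes the level by one, which forces $k\ge D$. Therefore

$$q(\gamma)\le\sum_{k\ge D}4^{-k}=\tfrac43\,4^{-D}\le e^{-D}.$$

*Reliability.* The walker enters a vertex $(i,k)$ with $1\le i<D$ only during tick $k$. If the ticks continued indefinitely, it would still be there after tick $k+a$ with probability $\exp(-a^{1/3})$. The same holds at $v_{\rm in}$ with $k=0$. Its $D$ waiting times are thus distributed as $\lceil Y_1\rceil,\dots,\lceil Y_D\rceil$, where the $Y_i^{1/3}$ are independent standard exponentials. The walker fails only if $\sum_i\lceil Y_i\rceil>99D$, which implies $\sum_iY_i>98D$.

Set $s=D^{-2/3}/2$. On $\{Y_i\le D\}$ we have $sY_i\le Y_i^{1/3}/2$. Using $e^x\le1+xe^x$,

$$\mathbb E\big[e^{sY_i}\mathbf 1\{Y_i\le D\}\big]\le1+s\int_0^\infty x^3e^{-x/2}\,dx=1+96s .$$

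A union bound and Markov's inequality now give

$$1-p\le D\,\mathbb P(Y_1>D)+e^{-98sD}(1+96s)^D\le De^{-t}+e^{-2sD}=(D+1)e^{-t}.\qquad∎$$

### A.5 Proof of Theorem 4.1

Put $m\ge0$ copies of a relay in series by identifying each output vertex with the next input vertex. Lengths add and the width does not increase. Reliabilities multiply. Leakages also multiply, because each junction is a cut vertex. Let $\gamma=72\lambda K=72H/R\ge1$, and note that $M\ge\frac12\log N$.

**Part (i).** Use Proposition 4.4(b) with $t=\lceil\log(e+R)\rceil$, $D=t^3$ and $m=\lfloor R/(10^6D)\rfloor$ copies. The length is at most $3300\cdot72H/10^6\le H/4$. The condition $d\ge162(99D^2)^2$ holds if $d_0$ is large enough. Moreover,

$$p\ge1-2mDe^{-t}\ge\tfrac12,\qquad q\le e^{-mD}\le\exp(D-10^{-6}R).$$

Since $D$ is polylogarithmic in $R$, we have $D\le\frac1210^{-6}R+O(1)$. Hence $q=O(\exp(-\frac1210^{-6}R))$, and Proposition 4.3 gives the claim.

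**Part (ii).** Use Proposition 4.4(a) with $m=\lfloor R/(2\cdot10^4t^2)\rfloor$ copies. The length is at most $61\cdot72H/(2\cdot10^4)\le H/4$, and $d\ge648$ suffices for width $2$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$,

$$p\ge\exp(-2me^{-t})\ge\max\{e^{-m},\ \exp(-Re^{-t})\},\qquad q\le e^{-4m}.$$

So $p/\sqrt q\ge e^m\ge\exp(R/(2\cdot10^4t^2)-1)$. Proposition 4.3 again gives the claim. ∎

### A.6 Proof of Remark 4.5

Fix $H\ge2$, $d\ge162$ and $c_{\min}=1/72$. In well-explored linear MDPs, the stated PPPO guarantee holds with probability $2/3$ and does not depend on $|\mathcal S|$. Choose $n$, and then $K$, so large that its bound is below $H/20$.

Use the relay of length zero with $M=200n$ and $\Delta=1$. Then $\pi_\sigma$ has value $G$, so it is optimal among all policies and every gap lies in $[0,G]$. By (3), for any learner some $\sigma$ has expected gap at least $0.45G$. For this $\sigma$, the gap exceeds $G/10\ge H/20$ with probability at least $0.35/0.9>1/3$. This contradicts the guarantee. ∎

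## B Proof of Theorem 5.1

In one environment, let $\mathcal E_h$ be the event that $\Lambda_j\succeq(\lambda K/2)I$ for all $j\le h$. This event does not depend on the policy being evaluated.

**Lemma B.1.** For every Markov policy $\pi$ there is a function $\tilde V^\pi$ of the context and its dataset such that

$$\tilde V^\pi=\hat V^\pi\text{ on }\mathcal E_H,\qquad\mathbb E\tilde V^\pi=J(\pi),\qquad\mathrm{Var}(\tilde V^\pi)\le H^2e^{2R}/4 .$$

For one-hot features, the variance is at most $H^2/4$.

*Proof.* Condition on the context and drop $c$ and $\pi$ from the value functions. Let $\mathcal F_h$ contain all $K$ trajectories up to and including their stage-$h$ actions. Given $\mathcal F_h$, the pairs $(r_h^\tau,x_{h+1}^\tau)$ are independent across $\tau$. The stopped weights $\tilde\omega_h^\tau=\omega_h^\tau\mathbf 1_{\mathcal E_h}$ are bounded and $\mathcal F_h$-measurable. On $\mathcal E_h$,

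$$\sum_\tau\omega_h^\tau\phi_h^\tau=\nu_h,\qquad\sum_\tau(\omega_h^\tau)^2=\nu_h^\top\Lambda_h^{-1}\nu_h\le\frac{2\|\nu_h\|^2}{\lambda K}.\tag{4}$$

*Step 1: growth of the weights.* Let $S_h=\mathbb E\sum_\tau(\tilde\omega_h^\tau)^2$. For $j\le h$, define

$$\zeta_{j,h}(x)=\mathbb E_\pi[\phi(x_h,a_h)\mid x_j=x],$$

which has norm at most one. By linearity of the transitions, for $j<h$ there is a matrix $A_{j,h}$ with

$$\mathbb E[\zeta_{j+1,h}(x_{j+1})\mid x_j=x,a_j=a]=A_{j,h}\phi(x,a).$$

With $A_{h,h}=I$, we have $\zeta_{j,h}=A_{j,h}\phi_j^\pi$ for all $j\le h$. Put $\xi_{j,h}^\tau=\zeta_{j+1,h}(x_{j+1}^\tau)-A_{j,h}\phi_j^\tau$. Given $\mathcal F_j$, these vectors are independent across $\tau$, centered, and have mean squared norm at most one.

By (4), on $\mathcal E_j$ we have $A_{j+1,h}\nu_{j+1}-A_{j,h}\nu_j=\sum_\tau\omega_j^\tau\xi_{j,h}^\tau$. Summing over $j$ shows that, on $\mathcal E_h$,

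$$\nu_h=\zeta_{1,h}(x_1)+\sum_{j<h}\sum_\tau\tilde\omega_j^\tau\xi_{j,h}^\tau .$$

The right side is defined on the whole probability space, and its terms are orthogonal in $L^2$. Hence $\mathbb E[\|\nu_h\|^2\mathbf 1_{\mathcal E_h}]\le1+\sum_{j<h}S_j$. By (4), $S_h\le\frac2{\lambda K}(1+\sum_{j<h}S_j)$. Induction gives

$$1+\sum_{h=1}^HS_h\le\Big(1+\frac2{\lambda K}\Big)^H\le e^{2R}.\tag{5}$$

*Step 2: the fictitious estimator.* Let $\epsilon_h^\tau=r_h^\tau+V_{h+1}(x_{h+1}^\tau)-Q_h(x_h^\tau,a_h^\tau)$, with $V_{H+1}=0$, and define

$$\tilde V^\pi=V_1(x_1)+\sum_{h,\tau}\tilde\omega_h^\tau\epsilon_h^\tau .$$

Given $\mathcal F_h$, the $\epsilon_h^\tau$ are independent and centered, with variance at most $H^2/4$. By (5), given the context, $\tilde V^\pi$ has mean $V_1(x_1)$ and variance at most $H^2(e^{2R}-1)/4$. The variance of $V_1(x_1)$ across contexts is at most $H^2/4$. This proves the mean and variance claims.

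Write $Q_h=\langle\phi,\beta_h\rangle$, so that $V_h=\langle\phi_h^\pi,\beta_h\rangle$. On $\mathcal E_h$, (4) gives $\sum_\tau\omega_h^\tau Q_h(x_h^\tau,a_h^\tau)=\langle\nu_h,\beta_h\rangle$. This equals $V_1(x_1)$ if $h=1$, and $\sum_\tau\omega_{h-1}^\tau V_h(x_h^\tau)$ otherwise. The sum therefore telescopes on $\mathcal E_h$:

$$V_1(x_1)+\sum_{j\le h}\sum_\tau\omega_j^\tau\epsilon_j^\tau=\sum_{j\le h}\sum_\tau\omega_j^\tau r_j^\tau+\sum_\tau\omega_h^\tau V_{h+1}(x_{h+1}^\tau).\tag{6}$$

Taking $h=H$ shows that $\tilde V^\pi=\hat V^\pi$ on $\mathcal E_H$.

*Step 3: one-hot features.* Here $\Lambda_h$ is the diagonal matrix of feature counts. By induction, on $\mathcal E_h$ both $\nu_h$ and $(\omega_h^\tau)_\tau$ are probability vectors. If $\mathcal E_1$ fails, then $\tilde V^\pi=V_1(x_1)$. Otherwise apply (6) at the last $h$ for which $\mathcal E_h$ holds. In both cases $\tilde V^\pi\in[0,H]$. ∎

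*Proof of Theorem 5.1.* Note that $2\le k\le3\log_2N$. If $n<k$, the claimed bound exceeds $H$, so assume $n\ge k$.

We use the matrix Chernoff bound (Tropp, 2012). If independent $d\times d$ matrices satisfy $0\preceq X_\tau\preceq I$ and $\sum_\tau\mathbb EX_\tau\succeq aI$, then $\lambda_{\min}(\sum_\tau X_\tau)\le a/2$ with probability at most $de^{-a/8}$. By a union bound and (1), $\mathcal E_H$ holds in all $n$ environments except with probability $nHd\,e^{-\lambda K/8}\le1/n$.

Let $\tilde J(\pi)$ be the median of means computed from $\tilde V^\pi$. Each group mean has expectation $J(\pi)$ and standard deviation at most $s_0=\frac12He^R\sqrt{2k/n}$. If the median deviates by more than $xs_0$, then so do at least $k/2$ of the independent group means. For $x\ge4$, Chebyshev's inequality gives

$$\mathbb P\Big(\max_{\pi\in\Pi}|\tilde J(\pi)-J(\pi)|>xs_0\Big)\le N2^kx^{-k}\le(4/x)^k .$$

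Integrating yields $\mathbb E\max_\pi|\tilde J(\pi)-J(\pi)|\le8s_0$. When $\mathcal E_H$ holds in all environments, $\hat J=\tilde J$ and the gap is at most twice this maximum. Otherwise the gap is at most $H$. Hence

$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le16s_0+\frac Hn\le(8\sqrt6+1)He^R\sqrt{\log_2N/n},$$

and $8\sqrt6+1<21$. The one-hot case is identical, with $1$ in place of $e^R$. ∎

## C Results in Section 6

### C.1 Proof of Corollary 6.1

Part (i) combines Theorems 4.1(i) and 5.1 with the trivial bound $\mathfrak G\le H$.

For (ii), suppose $\mathfrak G(n,K)\le\varepsilon H$. Since $\varepsilon<\alpha$, Theorem 4.1(i) forces $e^{2\alpha R}\le n/(\alpha^2n_0)$. Thus $R=O(\log(n/n_0))$, which is the lower bound on $K$. Conversely, take $K=\lceil16H/(\lambda\log(n/n_0))\rceil$. Since $n_0\ge1$, we have $\log(n/n_0)\le\log(dHn)\le\sqrt H$, so (1) holds. Theorem 5.1 gives

$$\mathfrak G(n,K)\le26\,\varepsilon H\,(n/n_0)^{1/16-1/2}\le\varepsilon H .$$

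For (iii), use $e^{2\alpha R}\ge2\alpha R$ in Theorem 4.1(i). Every allocation with $nK\le T$ has

$$\mathfrak G(n,K)\ge\alpha H\min\Big\{1,\ \sqrt{2\alpha H\log N/(\lambda T)}\Big\}.$$

With $K=K_\star$ and $n=\lfloor T/K_\star\rfloor$, condition (1) holds and $R\le1/16$. Theorem 5.1 then matches this bound. ∎

### C.2 Proof of Corollary 6.2

If $K=\Omega(H/\log H)$, then $e^R=H^{O(1)}$. Take $n=\lceil441H^2e^{2R}\log_2N/\varepsilon^2\rceil$. Condition (1) holds for large $H$, and Theorem 5.1 gives gap at most $\varepsilon$. For one-hot features, drop $e^{2R}$ and choose $K=O(\log H)$ to satisfy (1).

If $K$ is not $\Omega(H/\log H)$, then $z=R/\log H\to\infty$ along a subsequence. Theorem 4.1(ii) with $t=\log(2z)$ gives

$$\mathfrak G(n,K)\ge\alpha\sqrt H\min\Big\{1,\ H^{\alpha z/\log^2(2z)}\sqrt{\log N/n}\Big\}.$$

For any polynomial $n$, the minimum eventually equals one along this subsequence. The gap is then at least $\alpha\sqrt H$, which exceeds $\varepsilon$ for large $H$. ∎
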